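# Argmax vs. Binary Tests in Arbitrary Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear multiclass classifier compares $K$ scores with one another. Binary reductions, such as one-vs-all, label trees and output codes, compare each of their scores with a threshold and predict from the resulting bits. We determine what such a reduction needs in order to reproduce every linear classifier on $\mathbb R^d$ when it may use any feature map. The map may depend on the sample, and its dimension may be any function of $d$ and $K$.

For one-vs-all and label trees, Daniely, Sabato and Shalev-Shwartz proved that the dimension must be $\tilde\Omega(dK)$. We show that no finite dimension suffices once $d,K\ge3$. More generally, the optimal number of adaptive tests is $\Theta(\min\{d,K\}+\log K)$, and it is exactly $K-1$ when $d\ge K$. The optimal length of an output code is $\Theta(\min\{d,K\}\log K)$. The lower bounds come from a lifting theorem that replaces any bounded collection of tests on arbitrary features by homogeneous polynomials.

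## 1. Introduction

The argmax rule is the standard way to predict one of $K$ classes with a linear model. Given an input $x\in\mathbb R^d$, weights $w_k$ and biases $b_k$, it returns

$$h(x)=\arg\max_{k\in[K]}\big(w_k^Tx-b_k\big).\tag{1}$$

Softmax regression and the multiclass SVM both predict in this way.

A binary reduction instead maps $x$ to features $\phi(x)\in\mathbb R^N$, applies $J$ halfspace tests, and passes the bits to a decoder $D:\{\pm1\}^J\to[K]$:

$$\hat h(x)=D\big(\operatorname{sign}\langle v_1,\phi(x)\rangle,\dots,\operatorname{sign}\langle v_J,\phi(x)\rangle\big).\tag{2}$$

One-vs-all (OvA) uses one test for each class, and all-pairs uses one for each pair of classes. Balanced trees and short output codes read only $O(\log K)$ bits.

On the original features, OvA and label trees are strictly weaker than (1). It is natural to hope that richer features remove the difference. Daniely et al. (2012) showed that this requires $N=\tilde\Omega(dK)$, but did not determine whether any $N$ is enough. Counting parameters cannot decide this, since (2) has far more parameters than (1) when $N$ is large. For the same reason, counting cannot rule out a reduction that reads only $\lceil\log_2K\rceil$ bits.

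This leaves two questions. **Q1.** Is there a feature dimension at which OvA or label trees can express every argmax classifier? **Q2.** When the dimension is unrestricted, how many tests does the best reduction need? We answer both.

1. We prove a lifting theorem: a reduction that works with arbitrary features of bounded dimension yields a reduction by homogeneous polynomials with the same decoder. No regularity of the features is assumed.
2. We show that, for $K\ge3$, OvA and label trees work in some finite dimension if and only if $d\le2$.
3. We show that $\Theta(\min\{d,K\}+\log K)$ adaptive tests are necessary and sufficient. When $d\ge K$, no feature map saves even one of the $K-1$ comparisons of a knockout tournament.
4. We show that the optimal code length is $\Theta(\min\{d,K\}\log K)$. When $d\ge K$, it lies between $\log_2K!$ and $2\log_2K!$.

## 2. Related works

### 2.1 Argmax vs. binary reductions

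Output codes (Dietterich & Bakiri, 1995; Allwein et al., 2000) include OvA and all-pairs (Hastie & Tibshirani, 1998). The decision DAG of Platt et al. (1999) makes $K-1$ adaptive tests, and tree methods aim at logarithmically many (Beygelzimer et al., 2009; Choromanska & Langford, 2015). Rifkin & Klautau (2004) argued from experiments that the choice of reduction matters little when the binary classifiers are strong.

The closest work is Daniely et al. (2012), who compare the approximation errors of these hypothesis classes. Their embedding bound is restated as Theorem 3.1.

### 2.2 Sign-rank and polynomial tests

For a single test with prescribed outputs, the least feature dimension is the sign-rank, or dimension complexity (Ben-David et al., 2002). Bun et al. (2021) showed that it can increase superpolynomially under intersection. Bun & Juvekar (2026) proved a lower bound of $e^{\Omega(d)}$ for intersections of two halfspaces in dimension $d$. Their bound applies to a test that must separate one class from two others, and it is finite for each $d$. Hatami et al. (2022) describe the limits of the classical lower-bound methods. A general reduction poses a further difficulty: only the decoded label is prescribed, so no individual test has a known sign pattern.

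For polynomial tests, much is classical. Minsky & Papert (1969) showed that intersections of two halfspaces are not polynomial threshold functions of bounded degree. Rabin (1972) proved that verifying $m$ independent linear inequalities takes $m$ polynomial tests. Grigoriev (2000) used products of polynomials to locate a point in an arrangement with few tests. We use these ideas after reducing to polynomials.

## 3. Main results

We first state the lifting theorem. We then apply it to OvA and label trees (**Q1**) and to general reductions (**Q2**). Logarithms are in base 2.

### 3.1 Preliminary

Let $\mathcal L_{d,K}$ be the class of classifiers (1). Ties go to the smallest index, and $\operatorname{sign}0=+1$. Biases in (2) are absorbed by a constant feature.

A *reduction* is a family $\mathcal D$ of decoders on a fixed number $J$ of bits. It *simulates* $\mathcal L_{d,K}$ if there is a finite $N$ with the following property:

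> For every finite $S\subset\mathbb R^d$ there is a map $\phi:S\to\mathbb R^N$ such that every $h\in\mathcal L_{d,K}$ agrees on $S$ with (2), for some $D\in\mathcal D$ and some $v_1,\dots,v_J$.

Thus the features may depend on the unlabeled sample, while the tests and the decoder may also depend on $h$. We consider four reductions.

- **OvA** has $J=K$. It returns the first class whose bit is positive, and class 1 if there is none. This is the decoder of Daniely et al. (2012).
- **Label trees** are the binary decision trees with exactly one leaf for each class.
- **Adaptive reductions of depth $q$** are all decision trees of depth at most $q$. A class may occur at many leaves.
- **Output codes of length $J$** are all decoders on $J$ bits.

Let $T(d,K)$ be the least depth, and $C(d,K)$ the least code length, that simulates $\mathcal L_{d,K}$. Some $h\in\mathcal L_{d,K}$ takes all $K$ values, so both quantities are at least $\log K$.

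### 3.2 From arbitrary features to polynomials

One class *essentially contains* another if its approximation error is no larger under any distribution.

**Theorem 3.1** (Daniely et al., 2012). *An embedding of $\mathbb R^d$ under which OvA, or the classifiers of some label tree, essentially contain $\mathcal L_{d,K}$ must have dimension $\tilde\Omega(dK)$.*

Any such embedding gives a simulation in our sense, by taking uniform distributions on finite labeled samples.

Let $\mathcal A$ be a set of distinct linear forms on $\mathbb R^m$, indexed by some of the $K$ classes. Let $g(u)$ be the index of the largest form at $u$, defined where that form is unique. A *polynomial realization* of $\mathcal A$ with decoder $D$ is a tuple $P=(P_1,\dots,P_J)$ of nonzero homogeneous polynomials such that

$$D(\operatorname{sign}P(u))=g(u)\tag{3}$$

whenever $g(u)$ is defined and no $P_j(u)$ vanishes.

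**Theorem 3.2.** *Suppose that $\mathcal D$ simulates $\mathcal L_{d,K}$ and that $1\le m\le d-1$. Then every such $\mathcal A$ on $\mathbb R^m$ has a polynomial realization with a decoder from $\mathcal D$.*

**Proof.** See Supplement A. We pass from finite samples to a limit over an ordered field and show that it can locally be replaced by a continuous real model. We then show that every test has a nonzero leading Taylor form at some point where all scores tie. ∎

We use two properties of polynomial realizations. A *sign vector* of $P$ means a value of $\operatorname{sign}P(u)$ at a point where no $P_j$ vanishes.

**Reflection.** Homogeneity gives $P_j(-u)=(-1)^{\deg P_j}P_j(u)$. Hence the sign vector at $u$ determines $g(-u)$, which is the index of the *smallest* form at $u$.

**Localization.** Fix $u_0$, and let $\mathcal A_{u_0}$ be the set of forms that are largest at $u_0$. Take the lowest-degree homogeneous parts of the polynomials $v\mapsto P_j(u_0+v)$. Evaluating (3) at $u_0+\varepsilon v$ and letting $\varepsilon\downarrow0$ shows that they realize $\mathcal A_{u_0}$. Each of their sign vectors is a sign vector of $P$ at points arbitrarily close to $u_0$.

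### 3.3 One-vs-all and label trees

**Theorem 3.3.** *If $d\ge3$ and $K\ge3$, neither OvA nor label trees simulate $\mathcal L_{d,K}$. In particular, the embeddings in Theorem 3.1 do not exist. If $d\le2$, both reductions simulate $\mathcal L_{d,K}$, and $T(d,K)=C(d,K)=\lceil\log K\rceil$.*

**Proof.** Take three forms on $\mathbb R^2$ whose values occur in all six orders, one of them indexed by class $K$. Suppose that one of the two reductions simulates $\mathcal L_{d,K}$, and apply Theorem 3.2.

The OvA decoder returns $K$ on exactly one bit vector. By reflection, the smallest form is then the same at all points where form $K$ is largest and no test vanishes. But both other forms are smallest on open subsets of that region.

In a label tree, consider the first node at which the paths to the three classes diverge. Its bit is the indicator that a particular form is largest. By reflection, this bit determines whether that form is smallest. But a form that is not largest can be either in the middle or smallest.

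Supplement B.1 treats $d\le2$. ∎

### 3.4 The number of binary tests

**Theorem 3.4.** *For all $d\ge1$ and $K\ge2$,*

$$\max\big\{\min\{d,K\}-1,\ \log K\big\}\le T(d,K)\le\min\{K-1,\ d+4\log K+3\}.$$

*Hence $T(d,K)=\Theta(\min\{d,K\}+\log K)$, and $T(d,K)=K-1$ when $d\ge K$.*

**Proof.** Let $m=\min\{d,K\}-1$, which we may assume is positive. Apply Theorem 3.2 to the forms $0,-u_1,\dots,-u_m$. The first form wins exactly on the positive orthant. What remains is Rabin's bound, which we prove for completeness.

Let $B\ge2$ be an integer exceeding all the degrees, and put $u_i=\sigma_i\varepsilon^{B^i}$ for $\sigma\in\{\pm1\}^m$. For small $\varepsilon$, a single monomial dominates each $P_j$. So, up to a fixed sign, each test is a product of coordinates of $\sigma$. In a tree of depth $q$, the vectors $\sigma$ that follow the same path as $(1,\dots,1)$ form a subgroup of index at most $2^q$. Correctness forces this subgroup to be trivial, so $q\ge m$.

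A knockout tournament gives $T\le K-1$. Supplement B.2 gives the other upper bound. ∎

**Theorem 3.5.** *For all $d\ge1$ and $K\ge2$, we have $C(d,K)=\Theta(\min\{d,K\}\log K)$. When $d\ge K$,*

$$\log K!\le C(d,K)\le2\log K!.$$

**Proof.** *Lower bound.* Let $\nu(\mathcal A)$ be the least number of sign vectors of a polynomial realization of $\mathcal A$, over all decoders. Suppose that the smallest form is unique at each of the points $u_1,u_2,\dots$, and that these forms are all different. By reflection, the sets of sign vectors taken near these points are disjoint. Localization then gives

$$\nu(\mathcal A)\ge\sum_i\nu(\mathcal A_{u_i}).\tag{4}$$

Take $K$ affinely independent forms on $\mathbb R^{K-1}$. For each form there is a point where it is smallest and all the others tie. The same holds within every subset of at least two forms. Induction with (4) gives $\nu\ge K!$, so Theorem 3.2 yields $C(d,K)\ge\log K!$ when $d\ge K$.

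For general $d$, fix distinct unit vectors $\omega_1,\dots,\omega_k\in\mathbb R^2$ and take $r$ groups of forms

$$a_{ij}=c_i+\langle z_i,\omega_j\rangle,\qquad i\in[r],\ j\in[k].$$

The variables are $z_i\in\mathbb R^2$ and $c\in\mathbb R^r$ with $\sum_ic_i=0$, so $m=3r-1$.

Consider any collection of at least two groups, a group $i$ in it, and an index $j$. Set $z_i=-\omega_j$ and all other $z_{i'}=0$. Let the other $c_{i'}$ be equal, with $c_i$ smaller than them by 2. Then $a_{ij}$ is uniquely smallest, and the largest forms are exactly the other groups of the collection. A single group has $\nu\ge k$, since each of its forms wins somewhere. So (4) gives $\nu\ge r!\,k^r$.

For $d\ge3$, choose $r=\min\{\lfloor d/3\rfloor,K\}$ and $k=\lfloor K/r\rfloor$. Then $r!\,k^r\ge(K/2e)^r$, and

$$C(d,K)\ge\tfrac1{10}\min\{d,K\}\log K\qquad\text{for }K\ge30.$$

If $d<3$ or $K<30$, the bound $C\ge\log K$ already has the required order.

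*Upper bound.* Perturb the biases so that no two scores tie on $S$ and no label changes. Encode the signs of the $M=\binom K2$ score differences by a vector in $\mathbb F_2^M$. For a fixed classifier, counting orderings and cells of an arrangement shows that at most $n=\min\{K!,K^{2d}\}$ vectors occur.

Let $J=\lfloor2\log n\rfloor$. Since $\binom n22^{-J}<1$, a random linear map $\mathbb F_2^M\to\mathbb F_2^J$ is injective on these vectors with positive probability. Each output bit is the sign of a product of score differences. It is therefore a halfspace test on the monomials of degree at most $M$. The $J$ bits determine the ordering of the scores, and hence the label. ∎

## 4. Discussion

**Adaptivity.** When $d\ge K$, an adaptive reduction finds the winner with $K-1$ bits. An output code needs as many bits as it takes to name the entire ranking, even though it reports only the winner. All-pairs is longer than necessary by a factor of order $K/\log K$.

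**Fixed and learned decoders.** All lower bounds allow the decoder to depend on the classifier. The upper bound $2\log K!$ holds with one fixed decoder, obtained by separating all $K!$ orderings at once. The upper bound $4d\log K$ for codes uses a decoder that depends on the classifier.

**Limitations.** Our results concern exact simulation from hard binary decisions. A decoder that sees real-valued scores can compute (1) directly. Below the stated numbers of tests, the required dimension tends to infinity with the sample size, but our compactness argument gives no rate. The upper bounds use very large dimensions and are not meant as practical algorithms.

## 5. Conclusions

Richer features do not make binary reductions interchangeable with the argmax rule. For at least three classes and three input dimensions, OvA and label trees fail in every fixed feature dimension. Among all reductions, the optimal number of tests is $\Theta(\min\{d,K\}+\log K)$ with adaptivity and $\Theta(\min\{d,K\}\log K)$ without it.

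---

# Supplementary Material

## A. Proof of Theorem 3.2

**Points and lines.** By restricting to a subspace, assume $d=m+1$. Write points as $x=(t,y)\in\mathbb R\times\mathbb R^m$. A *line* is a pair $\ell=(p,s)\in\mathbb R^{2m}$, identified with $\{(t,p+ts):t\in\mathbb R\}$. Its direction is $e(s)=(1,s)$, and $\ell(x,s)$ denotes the line of slope $s$ through $x$.

The *label* of $(x,\ell)$ is $g(y-p-ts)$. It is defined and locally constant on a dense open set of pairs. For fixed $\ell$, the labels on a finite set of points come from a member of $\mathcal L_{d,K}$, in which unused classes have very low scores.

A *box* is a product of bounded open intervals with rational endpoints. A *rectangle* is a product $U\times V$ of nonempty open sets of points and lines. It is *crossing* if it contains an incident pair, that is, a pair with $x\in\ell$.

Incident pairs are parametrized by $(x,s)$, or by $(\ell,t)$, and their projections to points and to lines are open maps. Every nonempty open set of incident pairs contains all incident pairs of some crossing rectangle. Deleting finitely many points and lines from a crossing rectangle leaves a crossing rectangle.

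**Standard tools.** A property holds *generically* if it holds on a comeager set. We use the following results.

- *Category* (Kechris, 1995). Comeager subsets of Polish spaces are dense. Their preimages under continuous open maps are comeager. A comeager subset of a product has comeager sections over generic parameters (Kuratowski–Ulam).
- *Real closed fields* (Marker, 2002). We use the compactness theorem of first-order logic. By Tarski's theorem, all real closed fields satisfy the same first-order sentences, and inclusions between them preserve first-order formulas.
- *Halpern–Läuchli (1966).* Color the tuples of rational points in a product of boxes $B_1\times\dots\times B_r$ with two colors. Then there are sub-boxes $B_i'$ and a color such that, for every $\varepsilon>0$, some product $E_1\times\dots\times E_r$ has that color, where $E_i$ is a finite $\varepsilon$-dense set of rational points of $B_i'$. This is their theorem applied to trees of dyadic cubes, with each cube represented by its center.

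**Proof of Theorem 3.2.** Take the model of Lemma A.1. By property (T1), all marked lines in some nonempty open set carry the same decoder $D$. Start from a crossing rectangle with these lines.

For $j=1,\dots,J$ in turn, apply Lemmas A.2 and A.3 to the kernel $\langle\phi(x),v_j(\ell)\rangle$, each time inside the rectangle left by the previous step. We obtain real kernels $\bar F_j$ that are continuous on a common product $G\times G'$ of comeager sets and have the original signs at marked pairs. Choose an incident pair $(x,\ell)\in G\times G'$, with $\ell=(p,s)$. There are nonzero homogeneous polynomials $Q_j$ such that

$$\bar F_j(x',\ell)=Q_j(x'-x)+o\big(|x'-x|^{\deg Q_j}\big)\qquad(x'\to x,\ x'\in G).$$

Let $u$ be such that $g(u)$ is defined and no $Q_j(1,s+u)$ vanishes. The pair $(x+\varepsilon(1,s+u),\ell)$ has label $g(\varepsilon u)=g(u)$. Choose $x'\in G$ within $\varepsilon^2$ of its point. For small $\varepsilon$, the pair $(x',\ell)$ has label $g(u)$, and each $\bar F_j(x',\ell)$ is nonzero with the sign of $Q_j(1,s+u)$. A sufficiently close marked pair has the same label and signs. Therefore

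$$D(\operatorname{sign}Q(1,s+u))=g(u).$$

The polynomials $u\mapsto Q_j(1,s+u)$ are nonzero. Since $g$ is invariant under positive scaling, their lowest-degree homogeneous parts satisfy (3). ∎

### A.1 A limit of the finite simulations

**Lemma A.1.** *There are a countable real closed field $\mathbb L$ and countable dense sets of "marked" points and lines with the following properties.*

*Each marked point carries a vector $\phi(x)\in\mathbb L^N$. Each marked line carries vectors $v_1(\ell),\dots,v_J(\ell)\in\mathbb L^N$ and the index of a decoder in $\mathcal D$. At every marked pair the label is defined, no test vanishes, and the decoder returns the label.*

*Call a property or function of marked tuples "definable" if it is first-order definable from the carried data, with finitely many parameters from $\mathbb L$. For each choice of parameters there is a finite exceptional set such that, for every tuple $q$ of distinct marked elements outside it:*

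- **(T1)** *Each definable property has constant truth value on the marked tuples near $q$.*
- **(T2)** *For each definable $\mathbb L$-valued function $f$, every neighborhood of $q$ contains a nonempty open set on whose marked tuples $f\ge f(q)$.*

**Proof.** An *assignment* attaches such data to a set $Z$ of points and lines, so that every labeled pair is decoded correctly with no vanishing test. Every finite $Z$ has a real assignment. Indeed, we can take a simulation, add a constant feature, and shift each test slightly upward.

A *rule* consists of boxes $B_1,\dots,B_r$ and a parameter-free formula $\chi$. It demands that $\chi$ hold for the data of every tuple from $Z$ in $\prod_iB_i$. A finite set of rules is *feasible* if every finite $Z$ has a real assignment obeying it.

*Extending a feasible set.* Given a feasible set, a formula $\chi$ and boxes $B_i$, we claim that a rule demanding $\chi$ or $\neg\chi$ on some sub-boxes can be added feasibly.

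Shrink the $B_i$ to be disjoint. By compactness, some real closed field admits an assignment on all rational points and lines that obeys the old rules. Color the tuples by the truth value of $\chi$, and take the sub-boxes $B_i'$ and the color given by Halpern–Läuchli.

Now let $Z$ be finite. Move each of its elements to a nearby rational element, choosing one from $E_i$ if it lies in $B_i'$. For small enough moves, each element stays in every relevant box that contained it, and labeled pairs keep their labels. Give each element the data of its replacement. This assignment obeys the old rules and the new one. Tarski's theorem transfers it to $\mathbb R$, which proves the claim.

*Choosing the marked elements.* Apply the claim successively to all formulas and all tuples of boxes. For each $\chi$, the products of boxes on which a rule decides $\chi$ then have a dense open union.

We need a second family of dense open sets. Fix a parameter-free definable function $f(c,q)$ of two tuples and an integer $i\ge1$. Consider the products of boxes $B\times O$ for which a rule forces $f(c,q)\le f(c,q')$ on some $B\times O\times O'$ with $\operatorname{diam}(O\cup O')<1/i$. Their union is dense. To see this, take any small $B\times O$. The inequality is decided on some $B_1\times O_1\times O_2\subset B\times O\times O$, so either $B_1\times O_1$ or $B_1\times O_2$ qualifies.

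Apply Baire's theorem in the countable product of all boxes. It yields one element of each box such that the chosen elements are distinct, all point–line pairs among them are labeled, and every tuple of distinct chosen elements lies in all the dense open sets above of its type. Mark these elements.

Compactness gives an assignment on the marked elements obeying every rule. Let $\mathbb L$ be the real closure of the field generated by its entries. Any finitely many elements of $\mathbb L$ are definable from the data of a finite marked tuple $c$. With $c$ as the exceptional set, the two families of dense open sets give (T1) and (T2). ∎

### A.2 Passing to real kernels

The field $\mathbb L$ may contain *infinite* elements, larger than every integer. The next lemma removes them locally.

**Lemma A.2.** *Let $F(x,\ell)=\langle\phi(x),\psi(\ell)\rangle$, with $\phi,\psi$ definable, be nonzero at all marked pairs of a crossing rectangle. Then there are:*

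- *a crossing sub-rectangle $U\times V$;*
- *comeager sets $G\subset U$ and $G'\subset V$ containing its marked elements;*
- *continuous maps $\bar\phi:G\to\mathbb R^n$ and $\bar\psi:G'\to\mathbb R^n$, for some $n$,*

*such that $\langle\bar\phi,\bar\psi\rangle$ is nonzero and has the sign of $F$ at every marked pair.*

**Proof.** Entries and minors of $F$ always refer to marked rows and columns. A *rescaling* multiplies rows and columns by positive definable factors.

*Step 1: minimal dimension.* Among all crossing sub-rectangles and all definable kernels having the signs of $F$ there, choose one with vectors of the least dimension $n$. Call this kernel $F$ again.

Shrink the rectangle around an incident pair. A translation, a shear, and the scaling $(t,y)\mapsto(\varepsilon t,\varepsilon^2y)$ let us choose coordinates in which it is

$$U=\{|t|<1,\ \|y\|_\infty<1\},\qquad V=\{\|p\|_\infty<1,\ \|s\|_\infty<1\}.$$

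Any two points $(t,y),(t',y')\in U$ are joined inside $U$ by a chain of nine lines of $V$. First move with slope zero to $t=0$. Then, four times, follow slope $(y'-y)/2$ from $t=0$ to $t=1/2$ and continue with slope zero, either back to $t=0$ or, the last time, to $t'$.

Given an invertible submatrix $F(X,\Lambda)$ of size $r$, define

$$F'(x,\ell)=F(x,\Lambda)\,F(X,\Lambda)^{-1}F(X,\ell).$$

This kernel is definable and has dimension $r$. Each entry of $F-F'$ is a bordered minor of size $r+1$ divided by $\det F(X,\Lambda)$. Minimality therefore gives the following.

**(M)** If a rescaling of $F$ satisfies $|F|\ge\tau>0$ on a crossing sub-rectangle, then it has an $n\times n$ minor of absolute value at least $\tau^n$ there.

Indeed, take the largest $r$ for which some $r\times r$ minor has absolute value at least $\tau^r$. Then $|F-F'|<\tau$ on the sub-rectangle, so $F'$ has the same signs and $r=n$.

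*Step 2: normalization.* The *cross-ratios*

$$R=\left|\frac{F(x,\ell)F(x',\ell')}{F(x,\ell')F(x',\ell)}\right|$$

are invariant under rescaling. Discard the finitely many marked elements that are exceptional for $R$ in (T2).

Let $\mathcal O$ consist of the elements of $\mathbb L$ whose absolute value is at most a power of 2 or a power of a cross-ratio on $U\times V$. This is a convex subring. Its non-units form a convex ideal $\mathfrak m$, and $\Bbbk=\mathcal O/\mathfrak m$ is a countable ordered field. Cross-ratios are closed under inversion, so they are units.

Rescale so that $|F|=1$ on one row and one column. Every entry is then a unit. Take a unit minor of the largest possible size $r$. The corresponding $F-F'$ has entries in $\mathfrak m$, so $F'$ has the same signs and $r=n$. Thus $F=F'$, and the formula for $F'$ factors $F$ through vectors in $\mathcal O^n$. Their maximum norms are units, because the entries of $F$ are. After dividing by these norms, we have

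$$F=\langle\phi,\psi\rangle,\qquad\|\phi\|_\infty=\|\psi\|_\infty=1,$$

and every entry of $F$ is still a unit.

Suppose that $\mathcal O$ has no infinite element. Then $\Bbbk\subset\mathbb R$, and reducing modulo $\mathfrak m$ gives real vectors with nonzero inner products of the right signs. Apply (T1) to the comparisons of their coordinates with rational numbers. It shows that the reduced maps are continuous on the marked elements outside one finite set, which we delete from the rectangle. The maps extend continuously to the sets where their oscillation is zero. These are dense $G_\delta$ sets, so the lemma follows.

For the rest of the proof, suppose that $\mathcal O$ has an infinite element. We derive a contradiction.

*Step 3: small entries occur near every incidence.* We claim that, for every positive unit $\varepsilon$, every crossing sub-rectangle contains a rectangle, not necessarily crossing, on which $|F|<\varepsilon$.

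Call an open set $U'\subset U$ *$\theta$-flat* if all cross-ratios on $U'\times V$ are at most $\theta$, apart from finitely many rows and columns. Define $\theta$-flat subsets of $V$ symmetrically. We need two facts, which also hold with rows and columns exchanged. Finitely many exceptional rows and columns are allowed in both.

**(F1)** Suppose that, after a rescaling, the following holds for every nonempty open $U''\subset U'$: each $\phi(x)$ with $x\in U'$ is a combination of $n$ vectors $\phi(x_i)$, $x_i\in U''$, with coefficients of absolute value at most $\kappa\ge1$. Then $U'$ is $(n\kappa)^2$-flat.

To prove this, suppose $|F(x,\ell)|>n\kappa|F(x',\ell)|$ for nonexceptional $x,x'\in U'$ and $\ell$. By (T1), the inequality persists for all marked points in a neighborhood $U''$ of $x'$. This contradicts the hypothesis. Hence all such ratios are at most $n\kappa$, which bounds the cross-ratios.

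**(F2)** If $U'$ is $\theta$-flat and $\theta$ is infinite, then the set $V'$ of lines of $V$ meeting $U'$ is $\theta^{4n+1}$-flat.

To prove this, rescale so that $\theta^{-1}\le|F|\le\theta$ on $U'\times V$. For every nonempty open $V''\subset V'$, the rectangle $U'\times V''$ is crossing. By (M), it has an $n\times n$ minor of absolute value at least $\theta^{-n}$. By Cramer's rule, each $\psi(\ell)$ is a combination of the corresponding vectors $\psi(\ell_j)$ with coefficients at most $n!\,\theta^{2n}$. Now apply (F1).

Suppose that the claim fails. By (T1), $|F|\ge\varepsilon$ on some crossing rectangle $U_0\times V_0$. We may assume that the lines of $V_0$ cover $U_0$. By (M), every nonempty open subset of $U_0$ contains marked points with

$$|\det(\phi(x_1),\dots,\phi(x_n))|\ge\varepsilon^n/n!.$$

Choose an infinite cross-ratio $R_0$, some power of which exceeds $n!/\varepsilon^n$. Put $c=3(4n+1)^{18}+1$ and $\rho=R_0^{1/c}$, which is infinite.

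All these determinants are at most $n!<\rho$ in absolute value. So there is a largest integer $i$ such that they are all at most $\rho^{-i}$ on some nonempty open $U_1\subset U_0$. Every nonempty open subset of $U_1$ has a determinant exceeding $\rho^{-i-1}$. Cramer's rule and (F1) show that $U_1$ is $\rho^3$-flat.

Apply (F2) eighteen times, alternating between points and lines. By the chains of Step 1, all of $U$ is $\rho^{c-1}$-flat. But (T2) gives an open set of quadruples on which $R\ge R_0=\rho^c$. This contradiction proves the claim.

*Step 4: limiting subspaces.* Reduce $\phi,\psi,F$ modulo $\mathfrak m$, and let $\mathbb K$ be the Cauchy completion of $\Bbbk$. This ordered field has a countable neighborhood base at zero. It is totally disconnected, because its infinitesimals form a proper open and closed subgroup, which can be translated and scaled to separate any two points.

Call a pair $(I,U')$, with $I\subset[n]$ and $U'\subset U$ nonempty and open, *rich* if there is $\tau>0$ in $\Bbbk$ with the following property. Every nonempty open subset of $U'$ contains $|I|$ marked points whose vectors have a minor of absolute value at least $\tau$ on the coordinates $I$. Call such tuples *good*. Choose a rich pair with $|I|$ maximal.

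Call an open subset of $U'$ *$\varepsilon$-thin* if, for every $j\notin I$, all minors of its vectors on the coordinates $I\cup\{j\}$ have absolute value below $\varepsilon$. By maximality, the union of the $\varepsilon$-thin sets is dense in $U'$. Let $G$ be the intersection of these unions over the countably many $\varepsilon>0$ in $\Bbbk$. It is comeager in $U'$.

For a good tuple with matrix of vectors $Y$, put $M=YY_I^{-1}$, where $Y_I$ consists of the rows in $I$. Below, the constants in $O(\cdot)$ are elements of $\Bbbk$ independent of $\varepsilon$. The entries of $Y_I^{-1}$ are $O(1)$. If the tuple lies in an $\varepsilon$-thin set, the bordered-minor formula gives

$$\phi(x')=M\phi_I(x')+O(\varepsilon)\tag{5}$$

for every marked $x'$ in that set. Hence the matrices $M$ of two good tuples in that set differ by $O(\varepsilon)$. As the tuples approach $x\in G$, these matrices converge to a matrix $M(x)$ over $\mathbb K$, and $M(\cdot)$ is continuous on $G$.

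Do the same for $\psi$ among the lines of $V$ that meet $U'$. This gives an open set $V'$, a comeager set $G'\subset V'$, and matrices $M'(\ell)$. The rectangle $U'\times V'$ is crossing.

Let $x\in G$ and $\ell\in G'$ be incident. By Step 3, the product of $\varepsilon$-thin neighborhoods of $x$ and $\ell$ contains a rectangle on which $|F|\le\varepsilon$. Choosing good tuples in it gives $M(x)^TM'(\ell)=O(\varepsilon)$. Therefore

$$M(x)^TM'(\ell)=0.\tag{6}$$

Apply Lemma A.4 to the column spaces of $M'(\ell)$. The resulting map $A$ is continuous on a real ball and $\mathbb K$ is totally disconnected, so $A$ is constant. By (6), it contains the columns of $M(x)$ for generic $x$ in the ball. It is also orthogonal to the columns of $M'(\ell)$ for generic $\ell$ in an open set. So (6) holds for generic pairs in a whole rectangle, whether or not they are incident.

By (5) and its analogue for $\psi$, the entries of $F$ tend to zero near each such pair. But (T2), applied to $|F|$ before the reduction, gives a sub-rectangle on which $|F|$ is bounded below by a positive element of $\Bbbk$. This is the required contradiction. ∎

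### A.3 Leading Taylor forms

**Lemma A.3.** *Let $\phi:G\to\mathbb R^n$ and $\psi:G'\to\mathbb R^n$ be continuous on comeager subsets of the sides of a crossing rectangle. Suppose that $F=\langle\phi,\psi\rangle$ is nonzero on a dense set of pairs. Then, on some crossing sub-rectangle, every incident pair $(x,\ell)\in G\times G'$ has a nonzero homogeneous polynomial $Q$ with*

$$F(x',\ell)=Q(x'-x)+o\big(|x'-x|^{\deg Q}\big)\qquad(x'\to x,\ x'\in G).$$

**Proof.** If $F$ is nonzero at some incident pair of $G\times G'$, constant polynomials work near that pair. So suppose that $F$ vanishes at all such pairs.

Apply Lemma A.4 to the spaces $\operatorname{span}\psi(\ell)$, on an open set of lines where $\psi\neq0$. It gives a smooth bundle $A_0=A$ on a ball, with $\phi(x)\in A_0(x)$ for generic $x$. By continuity, $A_0(x)\perp\psi(\ell)$ for every incident pair of the new rectangle with $\ell\in G'$.

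Define $A_{j+1}(x)$ as the set of values $\sigma(x)$ of smooth sections $\sigma$ of $A_j$ whose first derivatives at $x$ lie in $A_j(x)$. By the product rule, this condition depends only on $\sigma(x)$. So $A_{j+1}$ is the kernel of a smooth bundle map. After shrinking the ball, $A_0\supset\dots\supset A_{n+1}$ are smooth bundles. Derivatives of sections of $A_{j+1}$ are sections of $A_j$.

The chain stabilizes, so $A_n=A_{n+1}$. Its sections are then closed under differentiation, which makes $A_n$ a constant subspace. This subspace is orthogonal to $\psi(\ell)$ on an open set of lines. It cannot contain $\phi(x)$ for all $x\in G$ in the ball, since $F$ would then vanish on a rectangle. Hence, for some $j$ and on a smaller ball,

$$\phi(x)\in A_j(x)\setminus A_{j+1}(x)\qquad\text{for all }x\in G.\tag{7}$$

Let $\Pi$ be the orthogonal projection onto $A_j$, and let $(x,\ell)\in G\times G'$ be incident. Derivatives of order at most $j$ of sections of $A_j$ lie in $A_0$. So the smooth map $x'\mapsto\Pi(x')\psi(\ell)$ vanishes at $x$ together with its derivatives of order at most $j$.

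We have $F(x',\ell)=\langle\phi(x'),\Pi(x')\psi(\ell)\rangle$, and $\phi$ is continuous. Taylor's formula therefore gives the expansion, with error $o(|x'-x|^{j+1})$ and

$$Q(h)=\sum_{|\alpha|=j+1}\frac{h^\alpha}{\alpha!}\,\langle\partial^\alpha\sigma(x),\psi(\ell)\rangle,\qquad\text{where }\sigma(x')=\Pi(x')\phi(x).$$

It remains to make $Q$ nonzero. Take a generic $x$, and suppose that $Q=0$ for every $\ell\in G'$ of the rectangle through $x$. By Lemma A.4(ii), the derivatives of $\sigma$ of order $j+1$ at $x$ lie in $A_0(x)$.

Now descend in the order. If $|\alpha|=j-i$, then $\partial^\alpha\sigma$ is a section of $A_i$. If its first derivatives at $x$ lie in $A_i(x)$, its value lies in $A_{i+1}(x)$. Induction over $i=0,\dots,j$ gives $\phi(x)=\sigma(x)\in A_{j+1}(x)$, contradicting (7).

So $Q\ne0$ at some incident pair. Its coefficients are continuous in $(x,\ell)\in G\times G'$, so $Q\ne0$ at all nearby incident pairs. ∎

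### A.4 Regularity forced by incidence

Let $\mathbb K$ be $\mathbb R$ or the field from Step 4 above. Identify each subspace of $\mathbb K^n$ with its orthogonal projection matrix. A *subspace map* on an open set is a map to subspaces of a fixed dimension, defined and continuous on a comeager subset.

The last two lemmas do not use the preceding ones. Their continuity and smoothing arguments follow the Steinhaus-type methods for functional equations described by Járai (2005).

**Lemma A.4.** *Let $U\times V$ be crossing and let $B_0$ be a subspace map on $V$. There are a sub-rectangle $U_1\times V_1$, with $U_1$ a ball covered by the lines of $V_1$, and a continuous subspace-valued map $A$ on all of $U_1$, such that:*

*(i) $A(x)\perp B_0(\ell)$ for generic incident pairs in $U_1\times V_1$;*

*(ii) for generic $x\in U_1$, every vector orthogonal to $B_0(\ell)$ for generic $\ell\in V_1$ through $x$ belongs to $A(x)$.*

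*If $\mathbb K=\mathbb R$, then $A$ can be taken smooth.*

**Proof.** All points and lines below are restricted to the current rectangle.

*Step 1: a functional equation.* Choose a crossing sub-rectangle and a subspace map $A$ satisfying (i) on it, with $\dim A$ maximal. The choice $A=0$ is allowed. We claim that, for generic $(x,s_1,\dots,s_n)$,

$$\sum_{i=1}^nB_0(\ell(x,s_i))=A(x)^\perp.\tag{8}$$

Let $S_j$ be the sum of the first $j$ terms. Its dimension is lower semicontinuous on a comeager set. So every nonempty open set of parameters contains one on which all these dimensions are generically constant.

Suppose that $\dim S_{j+1}=\dim S_j<n-\dim A$ generically on some box. Fix generic $s_1,\dots,s_j$ in it. Then $x\mapsto S_j^\perp$ is a subspace map of larger dimension than $A$. It satisfies (i) on a crossing sub-rectangle, which contradicts maximality. So the dimensions generically increase until they reach $n-\dim A$, and (8) holds. Equation (8) persists on sub-rectangles and implies (ii).

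Next, keep $A$ fixed. Choose a crossing sub-rectangle and a subspace map $B\supset B_0$ of maximal dimension, subject to $A(x)\perp B(\ell)$ for generic incident pairs. The same argument, with the parameters $(\ell,t_1,\dots,t_n)$, shows that the values of $A$ at $n$ generic points of a generic line $\ell$ span $B(\ell)^\perp$. Also, (8) remains true with $B$ in place of $B_0$.

A *star* consists of a center $x$ and outer points $x_{ij}=x+t_{ij}e(s_i)$, with $t_{ij}\ne0$ for $i,j\in[n]$. Combining the last two statements, a generic star satisfies

$$A(x)=\bigcap_{i=1}^n\sum_{j=1}^nA(x_{ij}),\tag{9}$$

where each inner sum has dimension $n-\dim B$ and all the points lie in the domain of continuity of $A$. Call such a star *regular*.

Fix a regular star. From the matrices $A(x_{ij})$, choose columns forming a basis of each inner sum, and let $\Theta_i$ be the projection onto their span. From the matrices $\mathrm{Id}-\Theta_i$, choose columns forming a basis of $A(x)^\perp$, and project onto the orthogonal complement of their span. These choices define a rational map $\Phi$ with no pole near the given matrices. Since the dimensions are fixed, every nearby regular star satisfies

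$$A(x)=\Phi\big((A(x_{ij}))_{i,j}\big).\tag{10}$$

*Step 2: continuity.* Replace $U$ by its open subset covered by the lines of $V$. Let $G_1$ be the comeager set of centers at which generic $(s,t)$ gives a regular star. Fix a regular star $(x^0,s^0,t^0)$.

Let $x$ be any point near $x^0$, and let $x_k\to x$ with $x_k\in G_1$. The map $(t,s)\mapsto x+te(s)$ is open for $t\ne0$. So we can choose $(s,t)$ near $(s^0,t^0)$ that gives a regular star at every $x_k$ and puts every $x+t_{ij}e(s_i)$ in the domain of continuity of $A$. By (10), the sequence $A(x_k)$ converges. Interleaving two sequences shows that the limit depends only on $x$.

Thus $A|_{G_1}$ extends continuously to a neighborhood of $x^0$. It follows that $A$ agrees generically with a map that is continuous on a dense open subset of $U$. We use this version from now on. By density, it satisfies (10) for all stars near a generic star. Restricting to a ball proves the continuous case.

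*Step 3: smoothness.* Let $\mathbb K=\mathbb R$. We close the system (10) using the finite grid

$$x_c=x+\sum_{i=1}^n\tau_{i,c_i}\,e(s_i),\qquad c\in\{0,\dots,n\}^n,$$

where the numbers $\tau_{i,j}$ are small. Each $x_c$ is the center of a star whose outer points $x_{c'}$ are obtained by changing one coordinate of $c$. The parameters of this star are an open function of the parameters of the grid. So, for a generic grid, all these stars are generic.

Write $x_{c'}-x_c=t_{cc'}e(s_i)$. For small $u,\xi\in\mathbb R^{m+1}$, the center $x_c+u$ and the outer points $x_{c'}+u+t_{cc'}\xi$ again form a star, with directions proportional to $e(s_i)+\xi$. By (10), the continuous map $f(u)=(A(x_c+u))_c$ satisfies an equation of the form (11) below. Lemma A.5 shows that $A$ is smooth near the grid points. Take $U_1$ to be a small ball around one of them. ∎

**Lemma A.5.** *Let $f$ be a continuous map between Euclidean spaces, defined near $0$. Suppose that, for all small $u$ and $\xi$,*

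$$f(u)=\Phi\big(f(u+t_1\xi),\dots,f(u+t_r\xi)\big),\tag{11}$$

*where $\Phi$ is smooth and every $t_j\ne0$. Then $f$ is smooth near $0$.*

**Proof.** Write $\Phi$ as its affine approximation at $(f(0),\dots,f(0))$ plus a remainder. Near that point, the remainder is $\frac14$-Lipschitz with respect to the largest of the norms of its $r$ arguments. Let $t_*=\max_j|t_j|$, and take $a>0$ small enough that this bound and (11) apply for $|u|\le3a$ and $|\xi|\le a/t_*$.

Average (11) over $\xi$ against a smooth probability density scaled to radius $\delta$. The affine part becomes a constant plus a sum of convolutions, so it is $(c/\delta)$-Lipschitz for a constant $c$. Fix $|h|\le a$, and let $\omega(b)=\sup_{|u|\le b}|f(u+h)-f(u)|$. Whenever $b\ge a$ and $b+t_*\delta\le2a$,

$$\omega(b)\le\frac{c|h|}{\delta}+\frac14\,\omega(b+t_*\delta).$$

Iterate from $b=a$ with $\delta=2^{-i}a/t_*$ for $i=1,2,\dots$. Since $\omega$ is bounded and $\sum_i2^i4^{-i}<\infty$, we obtain $\omega(a)=O(|h|)$. So $f$ is Lipschitz near $0$.

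Now differentiate (11) in $u$ almost everywhere, average over $\xi$, and substitute $v=u+t_j\xi$ in the $j$th term. This gives

$$\partial f(u)=\sum_j\int\kappa_j(u,v)\,\partial f(v)\,dv.$$

Each $\kappa_j$ is built from the density and from $\partial_j\Phi$ evaluated at values of $f$. It is compactly supported in $v$, and it is $C^k$ whenever $f$ is. Since $\partial f$ is bounded, $f\in C^k$ implies $f\in C^{k+1}$ for every $k\ge0$. The density may have arbitrarily small support, so the induction holds on one fixed open ball. ∎

## B. The remaining upper bounds

Throughout, the biases are perturbed so that no two scores tie on the sample. Let $f_1,\dots,f_M$ be the $M=\binom K2$ score differences, which are affine functions of $x$.

### B.1 Theorem 3.3 for $d\le2$

It suffices to treat $d=2$. We show that, for every set of classes, a single test decides whether $h(x)$ lies in that set. This gives OvA, every label tree, and a code of length $\lceil\log K\rceil$.

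A finite sample has finitely many labelings, so we fix one classifier for each. Rotate the plane so that, for each of these classifiers, no line $f_a=0$ is vertical and no sample point has the same first coordinate $t$ as a crossing of two such lines.

For one classifier, let $\beta_1<\dots<\beta_r$, with $r\le M^2$, be the first coordinates of the crossings. They cut the plane into slabs numbered $0,\dots,r$. Inside slab $j$ no two lines cross. So membership in the given set of classes is the sign of a polynomial $p_j$, namely plus or minus the product of the distinct lines across which membership changes. Consider

$$\sum_{j=0}^re^{\lambda(jt-\beta_1-\dots-\beta_j)}\,p_j(x).$$

The ratio of the $j$th weight to the previous one is $e^{\lambda(t-\beta_j)}$. For large $\lambda$, the $j$th term therefore dominates at every sample point of slab $j$, as in the usual threshold representation of a decision list. One $\lambda$ serves all the finitely many cases. The features are $e^{\lambda jt}$ times the monomials of degree at most $M$, for $0\le j\le M^2$. Their number depends only on $K$. ∎

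### B.2 The bound $T(d,K)\le d+4\log K+3$

We may assume $K-1>d$, so $M\ge d+2$. Let $\sigma(x)\in\mathbb F_2^M$ encode the signs of the $f_a(x)$. It determines the label.

We first show that the ratios between the $f_a$ determine $\sigma$ robustly, up to $d+1$ bits. This is in the spirit of the theory of fans in real algebraic geometry (Andradas et al., 1996). We then recover these bits by hashing.

**A compact space of ratios.** For each $I\subset[M]$ of size $d+2$, choose a nontrivial linear relation $\sum_{a\in I}\lambda_{I,a}f_a\equiv0$. There are finitely many sign patterns of the coefficients $\lambda_{I,a}$. We fix one and treat together all classifiers that have it.

Let $z_I(x)=(\lambda_{I,a}f_a(x))_{a\in I}$. Away from ties, this is a nonzero vector with coordinate sum zero. Hence

$$\pi(x)=\big(z_Iz_I^T/|z_I|^2\big)_I$$

lies in the compact set $Z=\prod_I\{zz^T:z\in\mathbb R^I,\ |z|=1,\ \sum_az_a=0\}$, which does not depend on the classifier. After clearing positive denominators, a fixed polynomial test on $Z$ becomes a polynomial test in $x$ whose degree is bounded independently of the classifier.

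For $\zeta\in Z$, form a graph on $[M]$ by joining $a\ne b$ if some $\zeta_I$ has a nonzero $(a,b)$ entry. A nonzero vector with sum zero has two nonzero coordinates, so every $d+2$ vertices contain an edge. The graph therefore has at most $d+1$ components. Let $W(\zeta)\subset\mathbb F_2^M$ be the span of their indicator vectors.

Nonzero entries keep their signs near $\zeta$. This has two consequences.

- For $\zeta'$ near $\zeta$, we have $W(\zeta')\subset W(\zeta)$.
- If two inputs, possibly for different classifiers, have images near $\zeta$, their sign vectors differ by an element of $W(\zeta)$.

**A short list of hash maps.** There are at most $(d+1)^M$ possible spaces $W(\zeta)$. A random linear map $\mathbb F_2^M\to\mathbb F_2^{d+2}$ is injective on a given one with probability greater than $1/2$.

Choose a power of two $r$ with $M\log(d+1)\le r\le K^3$. By a union bound, as in Newman (1991), there are maps $H_1,\dots,H_r$ such that the open sets

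$$O_i=\{\zeta:H_i\text{ is injective on }W(\zeta)\}$$

cover $Z$. The decision tree has three stages.

**Stage 1: choosing a hash map.** Let $\gamma_i=\min\{1,\operatorname{dist}(\cdot,Z\setminus O_i)\}$. By compactness, $\max_i\gamma_i\ge c>0$ on $Z$. Approximate each $\gamma_i$ by a polynomial $p_i$ to within $c/(4\sqrt r)$.

Repeatedly split the remaining indices in half and keep the half with the larger value of $\sum_ip_i^2$ at $\pi(x)$. After $\log r$ tests we reach an index with $|p_i|\ge3c/(4\sqrt r)$. Then $\pi(x)$ lies in the compact set $Z_i=\{\gamma_i\ge c/(2\sqrt r)\}\subset O_i$.

**Stage 2: evaluating it.** Read $\eta=H_i\sigma(x)$. This takes $d+2$ tests, each of which is a product of some of the $f_a$.

**Stage 3: reading the label.** For each $\sigma$ with $H_i\sigma=\eta$, let $Y_\sigma$ be the closure of the set of values $\pi(x)\in Z_i$ that occur with sign vector $\sigma$, over all inputs and all classifiers under consideration.

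These compact sets are pairwise disjoint. Indeed, if $\zeta\in Y_\sigma\cap Y_{\sigma'}$, then $\sigma-\sigma'\in W(\zeta)\cap\ker H_i=\{0\}$. By Urysohn's lemma and the Weierstrass theorem, each of the $\lceil\log K\rceil$ bits of the label is therefore the sign of a polynomial on their union.

The total depth is at most $3\log K+(d+2)+(\log K+1)$. Only finitely many polynomials on $Z$ were chosen, so all tests have degree in $x$ bounded in terms of $d$ and $K$. The monomials up to that degree form the required feature map. ∎
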